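# From Strategies to Junction Trees: A Short Proof of the Absorption Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jensen, Jensen, and Dittmer that justifies message passing in the strong junction tree of an influence diagram. The proof rests on the fact that probabilities sum to one under every strategy. This forces all strategies for a leaf clique to have the same effect on the rest of the tree, and the theorem follows by one calculation.

## 1 INTRODUCTION

The influence diagrams of Howard and Matheson (1981) can be solved by local computation. Shachter (1986) does so by transforming the diagram, and Shenoy (1991, 1992) by fusing valuations. Jensen, Jensen, and Dittmer (1994) arrange the work as a series of absorptions in a strong junction tree. Their Theorem 1 says that absorbing a leaf amounts to marginalizing its private variables out of the product of probability and utility.

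The difficulty is that the utility is a sum, and maximization does not distribute over sums. Jensen et al. carry a quotient of potentials through an induction, with one case for random variables and one for decisions. The second case needs a partly marginalized clique potential to be constant in the decision. For this they invoke a lemma, stated without proof, about the descendants of the decision and the joint probability function. To complete that argument, one must prove the lemma, check that the descendants have been eliminated, and pass from the joint function to the clique.

The later derivations of the rule known to us also treat one variable at a time. See Madsen and Jensen (1999), and the algebraic generalizations of Pralet et al. (2007) and Wilson and Marinescu (2020).

We treat the whole leaf at once and never need the constancy property. Instead, we write down an inequality whose two sides both sum to one, so that it must be an equality. The arcs of the diagram play no part in the argument.

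Our tools are borrowed. Lemma 2 is the classical equivalence of the normal and extensive forms of a decision problem (Raiffa and Schlaifer, 1961). Shenoy (1991) regards strategies as the acts of a single decision, and requires the probabilities for each act to sum to one; a similar requirement defines the processes of Oreshkov et al. (2012). Policies are written as factors following Nilsson and Lauritzen (2000). Their Theorem 5, which concerns a different algorithm, is the closest precedent we know for our final calculation: it shows that a message on variables observed before a decision changes the criterion for that decision only by a scale and a shift. Our contribution is to use normalization over strategies as the invariant of absorption, and to deduce the theorem from it alone.

## 2 INFLUENCE DIAGRAMS

We use the model of Jensen et al. (1994). The finite set $U$ consists of decisions $D_1,\ldots,D_n$ and random variables, all with finitely many states. The random variables are divided into sets $I_0,\ldots,I_n$ by time of observation, with the unobserved ones in $I_n$. This gives the partial order

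$$I_0 \prec D_1 \prec I_1 \prec \cdots \prec D_n \prec I_n,$$

in which a decision is comparable with every other variable.

A *potential* on a set of variables is a real function of their configurations, and it is also regarded as a potential on any larger set. Arithmetic and inequalities are pointwise, with $0/0=0$.

The diagram supplies a conditional probability function for each random variable. Their product $\phi_U$ is a distribution of the random variables for each configuration of the decisions. The diagram also supplies local utility potentials, of arbitrary sign, with sum $\psi$.

The model requires that the distribution of $I_k$, given $I_0,\ldots,I_{k-1}$ and the decisions, does not depend on $D_{k+1},\ldots,D_n$. (Distributions given events of probability zero are chosen to comply.) By the chain rule,

$$\phi_U=\prod_{k=0}^{n} P(I_k \mid I_0,\ldots,I_{k-1},D_1,\ldots,D_k). \tag{1}$$

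We use two ways of eliminating a set $V$ of variables. The operation $\sum_V$ sums over all of them, decisions included. The operation $\mathsf{M}_V$ takes them in reverse order of $\prec$, summing over random variables and maximizing over decisions. Ties in the order are immaterial, since sums commute.

## 3 STRATEGIES

Let $V\subseteq C\subseteq U$. A *policy* for a decision $D$ in $C$ selects an alternative for $D$ as a function of the variables of $C$ that precede $D$. We identify it with the potential $\delta_D$ that is 1 at the selected alternative and 0 elsewhere.

A *strategy for $V$ in $C$* is a product of such policies, one for each decision in $V$; the empty product is 1. When $V=C$, we speak simply of a *strategy for $C$*. The expected utility of a strategy $\pi$ for $U$ is $\sum_U \pi\phi_U\psi$.

We need two standard facts.

**Lemma 1** *Every strategy $\pi$ for $U$ satisfies $\sum_U \pi\phi_U=1$.*

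*Proof:* Insert (1) and sum in the order $I_n,D_n,\ldots,D_1,I_0$. At each step the variables being summed occur in just one remaining factor, a conditional distribution or a policy, and that factor sums to 1. ∎

**Lemma 2** *Suppose that no variable of $V$ precedes a variable of $C\setminus V$, and let $f$ be a potential on $C$. Then $\sum_V \sigma f\le \mathsf{M}_V f$ for every strategy $\sigma$ for $V$ in $C$, and some $\sigma$ gives equality everywhere.*

*Proof:* Sum in the order used by $\mathsf{M}_V$. A policy $\delta_D$ involves no variable eliminated before $D$. Hence $\sum_V\sigma f$ is $\mathsf{M}_V f$ with each step $h\mapsto\max_D h$ replaced by $h\mapsto\sum_D\delta_D h$. The latter picks some value of $h$ instead of the largest, and all steps are monotone, which gives the inequality. For equality, let each $\delta_D$ pick a maximizing alternative. This is a policy, because the other variables of $h$ all precede $D$. ∎

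## 4 STRONG JUNCTION TREES

A *junction tree* $T$ is a tree of sets of variables, called cliques, in which the cliques containing any given variable form a subtree. We write $U_T$ for the union of the cliques. Given a root $R$, each other clique $L$ has a neighbor $N$ in the direction of $R$, and a *separator* $S=L\cap N$. The tree is *strong* if, for every such $L$, no variable of $L\setminus S$ precedes a variable of $S$.

Each clique $C$ holds a probability potential $\phi_C\ge0$ and a utility potential $\psi_C$. Put

$$\phi_T=\prod_C\phi_C,\qquad \psi_T=\sum_C\psi_C .$$

Initially, each probability function and each local utility of the diagram is placed in one clique containing its variables. Thus $U_T=U$, $\phi_T=\phi_U$, and $\psi_T=\psi$.

To *absorb* a leaf $L\ne R$, compute

$$\phi_S=\mathsf{M}_{L\setminus S}\,\phi_L,\qquad \psi_S=\mathsf{M}_{L\setminus S}(\phi_L\psi_L),$$

multiply $\phi_N$ by $\phi_S$, add $\psi_S/\phi_S$ to $\psi_N$, and delete $L$. The result is a strong junction tree $T\setminus L$. Since $\phi_L\ge0$, we have $\phi_S\ge0$, and $\phi_S$ vanishes at a configuration only if $\phi_L$ vanishes at all its extensions. In that case $\psi_S$ vanishes too. So the quotient is defined, and

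$$\phi_S\,(\psi_S/\phi_S)=\psi_S. \tag{2}$$

The *collect* operation absorbs leaves, in any order, until only $R$ remains.

## 5 USING STRATEGIES TO JUSTIFY ABSORPTION

Call $T$ *normalized* if $\sum_{U_T}\pi\phi_T=1$ for every strategy $\pi$ for $U_T$. The initial tree is normalized by Lemma 1. The following theorem therefore applies to every absorption of the collect operation, which gives Theorem 1 of Jensen et al. (1994) in full.

Let $T$ be a strong junction tree with root $R$, and let $L\neq R$ be a leaf with separator $S$.

**Theorem 1** *If $T$ is normalized, then so is $T\setminus L$, and*

$$\mathsf{M}_{L\setminus S}(\phi_T\psi_T)=\phi_{T\setminus L}\,\psi_{T\setminus L}.$$

*Proof:* Put $V=L\setminus S$ and $W=U_T\setminus V$. The variables of $V$ occur in no other clique, so $W=U_{T\setminus L}$. Write $\phi_T=\bar\phi\,\phi_L$ and $\psi_T=\bar\psi+\psi_L$, where $\bar\phi\ge0$ and $\bar\psi$ are the potentials on $W$ contributed by the other cliques.

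Let $\sigma$ range over the strategies for $V$ in $L$. Lemma 2, applied to $\phi_L$, gives

$$\sum_V\sigma\phi_T\;\le\;\bar\phi\,\phi_S=\phi_{T\setminus L}, \tag{3}$$

with equality for some $\sigma$. Multiply (3) by any strategy $\tau$ for $W$, and sum over $W$. The left side becomes 1 for every $\sigma$, because $\tau\sigma$ is a strategy for $U_T$. By the case of equality, the right side also becomes 1. Thus $T\setminus L$ is normalized.

As the two sums agree, (3) cannot be strict at a configuration where $\tau=1$. Every configuration of $W$ has $\tau=1$ for some $\tau$, namely the strategy that always selects the alternatives in that configuration. Hence **(3) is an equality for every $\sigma$**.

Now fix the variables outside $L$ and apply Lemma 2 to $\phi_T\psi_T$. We get

$$
\begin{aligned}
\mathsf{M}_V(\phi_T\psi_T)
&=\max_\sigma\Big(\bar\phi\sum_V\sigma\phi_L\psi_L+\bar\psi\sum_V\sigma\phi_T\Big)\\
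&=\bar\phi\,\psi_S+\bar\psi\,\bar\phi\,\phi_S ,
\end{aligned}
\tag{4}
$$

since the second term does not depend on $\sigma$, and Lemma 2 gives the maximum of the first. By (2), this is $\bar\phi\,\phi_S\,(\bar\psi+\psi_S/\phi_S)=\phi_{T\setminus L}\psi_{T\setminus L}$. ∎

The original proof drops the factor $\bar\phi$ and argues for (4) within the leaf. Keeping the factor is what lets us work from (1) alone.

For example, let binary variables $A,B,E$ be observed before a binary decision $D$, with $P(A=0)=1$ and $E$ a child of $A$. Let $B$ be uniform if $A=0$ and equal to $D$ if $A=1$. Then (1) holds, although the usual graphical test would reject the arc from $D$ to $B$. Take $R=\{A,E\}$, $L=\{A,B,D\}$, $\phi_L=P(B\mid A,D)$, $\psi_L=0$, and $\bar\psi=-1$. At $A=1$ we find $\mathsf{M}_V(\phi_L\psi_T)=0$, whereas $\psi_S+\bar\psi\phi_S=-2$. The identity within the leaf fails, but Theorem 1 holds because $\bar\phi=0$ there.

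### 5.1 OPTIMAL POLICIES

The proof of the theorem is complete, but its application raises a separate point. Taken as a whole, the collect operation need not eliminate the variables in reverse order of $\prec$. In the example of Jensen et al., the variable $d\in I_4$ lies in the root and outlasts three decisions. We check that the result is nevertheless optimal.

For a normalized tree, put $\operatorname{val}(T)=\mathsf{M}_{U_T}(\phi_T\psi_T)$. By Lemma 2, this is the maximum of $\sum_{U_T}\pi\phi_T\psi_T$ over the strategies $\pi$ for $U_T$. For the initial tree, it is the maximum expected utility.

**Corollary 1** *After the collect operation, $\mathsf{M}_R(\phi_R\psi_R)$ is the maximum expected utility. The maximizing alternatives found in computing this number and the potentials $\psi_S$ form an optimal strategy.*

*Proof:* Consider one absorption, with the notation above. The strategy $\hat\sigma$ found in computing $\psi_S$ attains the maximum in (4) everywhere. So $\tau\hat\sigma$ has the same expected utility in $T$ as $\tau$ has in $T\setminus L$. Since Lemma 2 settles the case of a single clique, it suffices to show that $\operatorname{val}(T)\le\operatorname{val}(T\setminus L)$.

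For potentials $u$ on $U_T$ and $g$ on $W$, Lemma 2 and equality in (3) give

$$\mathsf{M}_V\big(\phi_T(u+g)\big)=\mathsf{M}_V(\phi_Tu)+\phi_{T\setminus L}\,g. \tag{5}$$

We claim that if $u$ is a potential on $W$ or on $L$, then

$$\mathsf{M}_{U_T}(\phi_Tu)=\mathsf{M}_W\mathsf{M}_V(\phi_Tu). \tag{6}$$

Adding a constant to $u$ adds that constant to both sides, by (5), Lemma 2, and the normalization of the two trees. We may therefore assume $u\ge0$. Then $\phi_Tu$ is a product of two non-negative factors, one on $W$ and one on $L$. As $T$ is strong, ties in $\mathsf{M}_{U_T}$ can be broken so that all of $V$ is eliminated before any of $S$. Until $V$ is exhausted, each step then acts on one factor and leaves the other unchanged. So the steps for $V$ may be done first, which proves (6).

Finally, $r=\psi_T-\psi_{T\setminus L}=\psi_L-\psi_S/\phi_S$ is a potential on $L$, and $\mathsf{M}_V(\phi_Tr)=0$ by (5) and Theorem 1. Sums and maxima are subadditive, so (5) and (6) yield

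$$\operatorname{val}(T)\le \mathsf{M}_{U_T}(\phi_T\psi_{T\setminus L})+\mathsf{M}_{U_T}(\phi_Tr)=\operatorname{val}(T\setminus L).\qquad\blacksquare$$

## 6 CONCLUSION

We have derived the absorption theorem from the fact that every strategy has total probability one. A comparison of two sums replaces the lemma on descendants, its transfer to the cliques, and the induction on quotients. Zero probabilities and negative utilities are covered, and the diagram enters only through Lemma 1. The proof therefore applies equally to any non-negative factorization of $\phi_U$ over the cliques, whether or not the factors are conditional probabilities.

We have taken the strong junction tree as given, as the theorem does. For its construction, see Jensen et al. (1994).
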